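# What Finite Memory Must Lose: Bounded Menus and the Hurst Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster must often summarize the past before learning which question will be asked about the future. We determine how much decision value every finite summary loses when each question offers at most $d$ actions. For an ergodic stationary process with Hurst exponent $H$ and uniformly square-integrable normalized sums, the worst-case loss on two-action questions is at least $|H-\frac12|$. No Gaussian or linear structure is assumed. Fractional Gaussian noise attains the bound and has the smallest loss in this class for every $d$. For an arbitrary experiment, the loss increases with $d$ to the mass of a canonical noncompact part of the source–evidence law. For Gaussian experiments, a single canonical correlation determines the loss at every $d$. For ergodic processes on a countable alphabet, the limiting loss is zero or one. Strong mixing does not decide between these cases: we construct a strongly mixing process on 32 letters whose loss is the largest possible for every $d$.

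## 1. Summarizing the past before the question

A record of river levels, prices, or network traffic can be arbitrarily long. Whoever stores it keeps a finite summary and later faces a decision that was not specified in advance. Some records are said to have long memory, and the Hurst exponent is the usual measure of it. That exponent describes the growth of a variance. We show that it also measures a loss that no finite summary can avoid.

The framework is due to Soltanalian [1]. Evidence $Y$ about a source $\Theta$ is compressed, a task is announced, and the summary is charged its regret relative to full evidence. Let $\Gamma_d$ be the infimum, over finite summaries, of the worst regret on tasks with $d$ actions. The paper [1] gives a variational formula for this floor and shows that it vanishes exactly when a conditional-expectation operator is compact. It also shows that serving all finite menus at once has floor $s$, the singular mass of the joint law. In one example $s=1$ although every $\Gamma_d$ is zero.

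We ask how large the bounded-menu floors are when they do not vanish.

### 1.1 The central mechanism

Suppose that an experiment contains a sequence of correlated pairs, one member computed from the source and the other from the evidence. Suppose also that the pairs become independent of every fixed random variable. A fixed summary eventually says nothing about them. Sums along a sparse subsequence are nearly Gaussian and have the same correlation, so the experiment is at least as hard to summarize as a Gaussian one.

A process with Hurst exponent $H$ supplies such pairs at widely separated time scales, with correlation approaching $|\cos\pi H|$. The Gaussian two-action floor at correlation $\rho$ is $\pi^{-1}\arcsin\rho$. Together these give $|H-\frac12|$.

A law of large numbers applies more generally. It identifies $\lim_d\Gamma_d$ for every experiment, and so evaluates the remaining side of the quantifier separation in [1, Section 4.3].

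### 1.2 Relation to prediction, mixing, and harmonic analysis

The linear theory of past and future goes back to Helson, Szegő, and Sarason [2, 3]. The constant $|\cos\pi H|$ belongs to that theory, and we derive it only for completeness. Norros and Saksman [4] study angles and mutual information for fractional Brownian motion. Sharan et al. [5] show that short windows predict the next observation well on average. Here the later question may concern the whole future.

It is classical that strong mixing and uniform integrability force $H=\frac12$ [6, 7]. Theorem 6 includes a sharp quantitative form of this fact. Bradley used a central limit argument to compare mixing coefficients [8], and our subsequence method uses stable convergence [9]. Zero–one laws for absolute regularity are surveyed in [10]. The example closest to Theorem 9 is the strongly mixing, bilaterally deterministic process of Burton, Denker, and Smorodinsky [11]. Its remote past and future jointly determine the present. In ours, past and future separately determine the same bits.

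The decomposition in Theorem 2 is related to the Dodds–Fremlin theory of compact operators [12]. Its averaging argument follows the idea of Lyons's characterization of Rajchman measures [13]. The Gaussian calculation rests on Borell's inequality [14] and is close to distributed correlation testing. In that setting, sending the index of a maximum appears in [15], and the achievability exponent in (4) appears in [16].

The contributions here are the values of the floors, the comparison that makes Gaussian processes extremal, and the results for stationary processes.

## 2. Summaries, menus, and floors

Let $(\Theta,Y)$ be standard Borel with joint law $P$. A task with $d\ge2$ actions is a vector $u=(u_1,\dots,u_d)$ of measurable gains $u_a(\Theta)\in[0,1]$. For a variable $U$ generated from $Y$, put

$$
V_U(u)=\mathbb E\max_a\mathbb E[u_a\mid U],\qquad V=V_Y,\qquad \Delta_d(U)=\sup_u\{V(u)-V_U(u)\}.
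$$

A *finite summary* is a finite-valued function $A$ of $Y$. The floor $\Gamma_d=\inf_A\Delta_d(A)$ is nondecreasing in $d$. The following is a special case of [1, Theorem 4]; Appendix A recalls the proof.

**Lemma 1 (Floors as discontinuities).** *With the supremum taken over weak-star convergent sequences of $d$-action tasks,*

$$
\Gamma_d=\sup_{u^n\to u}\Big\{\limsup_n V(u^n)-V(u)\Big\}. \tag{1}
$$

*Moreover, $\Delta_d(U)\ge\Gamma_d$ whenever $P_{\Theta,U}\ll P_\Theta\otimes P_U$.*

Every lower bound on $\Gamma_d$ therefore also applies to randomized representations of finite mutual information.

For a strictly stationary process $(X_i)_{i\in\mathbb Z}$, we take $Y=X_{\le0}$ and $\Theta=X_{\ge1}$. Its strong mixing coefficient is

$$
\alpha(n)=\sup\{|P(E\cap F)-P(E)P(F)|:E\in\sigma(X_{\le0}),\ F\in\sigma(X_{\ge n})\}.
$$

The process is *strongly mixing* if $\alpha_\infty=\lim_n\alpha(n)$ is zero. We write $\beta(n)$ for the total variation distance between the law of $(X_{\le0},X_{\ge n})$ and the product of its marginals.

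## 3. The boundary for bounded menus

A weight $0\le\varphi(\Theta,Y)\le1$ selects a part of the joint law. Call it *compact* if the operator

$$
f\mapsto\mathbb E[\varphi f(\Theta)\mid Y],\qquad L^\infty(P_\Theta)\to L^1(P_Y),
$$

is compact. Define the *noncompact mass* by

$$
w=1-\sup\{\mathbb E\varphi:\varphi\text{ compact}\}.
$$

Let $s$ be the mass of the part of $P$ that is singular to $P_\Theta\otimes P_Y$.

**Theorem 2 (The noncompact-mass law).** *There is an event $W$, unique up to null sets, such that a weight is compact exactly when it vanishes on $W$. This event is unchanged when source and evidence are exchanged, and $w=P(W)\le s$. For every $d$, one has $\Gamma_d\le(1-1/d)\,w$, and*

$$
\boxed{\ \sup_d\inf_A\Delta_d(A)=\lim_{d\to\infty}\Gamma_d=w.\ } \tag{2}
$$

The opposite order, $\inf_A\sup_d\Delta_d(A)$, equals $s$ by [1, Theorem 5]. The joint law thus has three parts. Finite summaries preserve the absolutely continuous part for all menus at once. They preserve a part of mass $s-w$ only when a bound on the menu is declared in advance. The remaining part is lost even then.

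**Additive noise.** Let $\Theta$ be uniform on the circle and let $Y=\Theta+Z$, with independent noise of law $\mu$. By uniqueness and rotation invariance, $W$ depends only on $Z$. Convolution with a measure is compact exactly when its Fourier coefficients tend to zero, which is the Rajchman property. Hence $1-w$ is the mass of the largest Rajchman measure below $\mu$. Mixtures of Lebesgue measure, a singular Rajchman measure, and a point mass realize every pair $0\le w\le s\le1$.

## 4. Dependence that no summary can absorb

### 4.1 A Gaussian comparison

Let $\gamma_\rho$ be the standard bivariate normal law with correlation $\rho\in[0,1]$. For $(\xi,\eta)\sim\gamma_\rho^{\otimes k}$, define

$$
\Lambda_d(\rho)=\sup_{k,u}\Big\{\mathbb E\max_a\mathbb E[u_a(\xi)\mid\eta]-\max_a\mathbb E u_a(\xi)\Big\}.
$$

This is the worst regret of remembering nothing about $\eta$. It is nondecreasing in $\rho$, because adding noise to $\eta$ lowers the correlation.

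**Definition 3 (Persistence).** A law $\nu$ on $\mathbb R^a\times\mathbb R^b$ *persists* if there are $F_n(\Theta)$ and $G_n(Y)$ such that

$$
\mathbb E[Z\,\phi(F_n,G_n)]\to\mathbb EZ\int\phi\,d\nu
$$

for every $Z\in L^1(P)$ and every bounded continuous $\phi$.

**Proposition 4 (Gaussian comparison).** *Suppose that a law on $\mathbb R\times\mathbb R$ with finite nonzero variances and correlation $\pm\rho$ persists. Then $\gamma_\rho$ persists, and $\Gamma_d\ge\Lambda_d(\rho)$ for every $d$.*

Appendix B proves this by showing that persistence is preserved by products, normalized sums, and limits.

### 4.2 An exact law for Gaussian experiments

Let $\Theta$ and $Y$ be countable, centered, jointly Gaussian families, with closed linear spans $\mathsf H_\Theta$ and $\mathsf H_Y$. Let $C:\mathsf H_\Theta\to\mathsf H_Y$ be orthogonal projection. Put $\rho_*=1$ if the spans share a nonzero element. Otherwise let $\rho_*$ be the essential norm of $C$, its distance from the compact operators.

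**Theorem 5 (Gaussian floors).** *For every $d$,*

$$
\boxed{\ \Gamma_d=\Lambda_d(\rho_*),\qquad \Lambda_2(\rho)=\frac{\arcsin\rho}{\pi}.\ } \tag{3}
$$

*Also $\Lambda_d(0)=0$ and $\Lambda_d(1)=1-1/d$. For fixed $0<\theta<\pi/2$, as $d\to\infty$,*

$$
1-\Lambda_d(\sin\theta)\asymp d^{-\tau}(\log d)^{(\tau-1)/2},\qquad \tau=\tan^2(\theta/2). \tag{4}
$$

A summary can absorb finitely many canonical correlations below one. What remains is no more informative than independent pairs at a correlation slightly above $\rho_*$. Appendix C gives the argument.

## 5. The Hurst exponent as a regret floor

### 5.1 A sharp inequality

Let $\zeta_i=\psi(X_i)$ be a centered, square-integrable observable. Put $S(n)=\zeta_1+\dots+\zeta_n$ and $\sigma_n^2=\mathbb ES(n)^2$. The observable has *Hurst exponent* $H\in(0,1)$ if $\sigma_n$ is regularly varying with index $H$.

**Theorem 6 (The Hurst law).** *Let $X$ be stationary and ergodic. Suppose that some observable has Hurst exponent $H$, and that the variables $S(n)^2/\sigma_n^2$, for large $n$, are uniformly integrable. Then $\Gamma_d\ge\Lambda_d(|\cos\pi H|)$ for every $d$. In particular,*

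$$
\boxed{\ \Gamma_2\ge\left|H-\tfrac12\right|.\ } \tag{5}
$$

*Moreover, $\alpha(n)\ge\frac12|H-\frac12|$ for every $n\ge1$.*

*All the bounds on $\Gamma_d$ are equalities for Gaussian processes with spectral density*

$$
|1-e^{i\lambda}|^{1-2H}f_0(\lambda),\qquad f_0\text{ continuous and positive on the circle}. \tag{6}
$$

*This class includes fractional Gaussian noise. When $f_0$ is constant, the empty summary attains every floor, and the bound on $\alpha(n)$ is an equality for every $n$.*

The questions that witness (5) ask for the sign of a finite weighted sum of future values $\zeta_i$. Along a sequence of these questions, the sign of a weighted sum of past values is correct with probability tending to $\max(H,1-H)$. The accuracy of every fixed finite summary tends to $\frac12$. Appendix D proves the theorem and this description.

**Why uniform integrability is needed.** Consider a stationary renewal process whose interarrival tail is asymptotic to $n^{-(3-2H)}$, with $H>\frac12$. Its renewal indicator has Hurst exponent $H$; see [17]. The time since the last renewal is a countably valued sufficient statistic, so all its floors vanish. Its large variance comes from rare events, which have little effect on bounded gains.

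### 5.2 A threshold at finite horizons

The floor also marks a transition when questions concern only $X_1,\dots,X_n$. For this source, let $\mathsf M_n(D)$ be the least number of bits in a summary of the past with $\Delta_2\le D$.

**Theorem 7 (Memory below the floor).** *Let $X$ be Gaussian with spectral density (6), where $f_0$ is constant and $H\ne\frac12$. For fixed $D$, as $n\to\infty$,*

$$
\mathsf M_n(D)=\begin{cases}0,&D\ge|H-\frac12|,\\ \Theta(\log n),&0<D<|H-\frac12|.\end{cases}
$$

Any fixed improvement on the floor therefore costs a constant number of bits per time scale, and that many suffice. The proof is in Appendix E.

## 6. Stationarity and strong mixing

Theorem 2 permits any noncompact mass between zero and one. Stationarity is more restrictive.

**Theorem 8 (All or nothing).** *Let $X$ be stationary.*

1. *If $X$ is ergodic and its alphabet is countable, then either every $\Gamma_d$ is zero or $\Gamma_d\to1$. The first case holds if $\beta(n)<1$ for some $n$.*
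2. *If every positive power of the shift is ergodic, then $\Gamma_d\ge\Lambda_d(4\alpha_\infty)$ on any standard Borel alphabet. In particular, if such a process is not strongly mixing, then $1-\Gamma_d=O(d^{-c})$ for some $c>0$.*

Under the hypothesis of the second part, strong mixing is necessary for zero floors. On a finite alphabet one might expect it to be sufficient, since a summary can store any recent window and the remote past is nearly independent of the future. That expectation is false.

**Theorem 9 (Strong mixing with maximal floors).** *There is a stationary, strongly mixing process on 32 letters with $\Gamma_d=1-1/d$ for every $d$.*

In the construction, past and future can each compute infinitely many common bits. Computing them requires the observations nearest the present, so removing a window hides the dependence. Appendices F and G prove the two theorems.

## 7. Consequences and open points

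The bounded-menu floors can be evaluated in each of the following settings.

| Setting | Quantity | Conclusion |
|---|---|---|
| Any experiment | Noncompact mass $w$ | $\Gamma_d\uparrow w$ |
| Gaussian experiment | Essential correlation $\rho_*$ | $\Gamma_d=\Lambda_d(\rho_*)$ |
| Processes in Theorem 6 | Hurst exponent $H$ | $\Gamma_2\ge\lvert H-\frac12\rvert$, sharply |
| Ergodic process, countable alphabet | Noncompact mass $w$ | $w\in\{0,1\}$ |

Persistent and antipersistent Gaussian noise are equally costly to summarize, since the floors in Theorem 6 are unchanged when $H$ is replaced by $1-H$.

Two finer quantities remain undetermined here. For $d\ge3$ and $0<\rho<1$, we have the sharp order (4) but no closed form for $\Lambda_d(\rho)$. Theorem 7 gives the order of the memory cost but not its leading constant.

---

# Supplementary proofs

Convergence of bounded random variables means weak-star convergence in $L^\infty(P)$ unless another mode is named. Since $L^1(P)$ is separable, every bounded sequence has a convergent subsequence. Relations between events hold up to null sets.

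## A. Weak limits and the noncompact mass

### A.1 Proof of Lemma 1

If $P_{\Theta,U}\ll P_\Theta\otimes P_U$, almost every posterior given $U$ has a density with respect to the prior. Thus $u^n\to u$ implies $\mathbb E[u_a^n\mid U]\to\mathbb E[u_a\mid U]$ almost surely, and

$$
V_U(u^n)\to V_U(u)\le V(u). \tag{7}
$$

Hence $\Delta_d(U)$ is at least the right side of (1). This covers all finite summaries.

Conversely, take successively finer finite summaries $A_n$ that generate $\sigma(Y)$. They may be chosen to depend on finite observation prefixes, as required in [1]. Choose $u^n$ with $V(u^n)-V_{A_n}(u^n)\ge\Gamma_d-1/n$, and pass to a subsequence with $u^n\to u$. For fixed $m$, (7) gives $\liminf_nV_{A_n}(u^n)\ge V_{A_m}(u)$. Martingale convergence gives $V_{A_m}(u)\to V(u)$, which proves (1). ∎

### A.2 The event $W$

Let $\mathcal H$ consist of all limits

$$
h=\lim_n f_n(\Theta)g_n(Y),\qquad |f_n|,|g_n|\le1,\quad f_n\to0.
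$$

Let $W$ be the essential union of the events $\{h\ne0\}$, $h\in\mathcal H$. It is the union of countably many of them.

The operator associated with a weight $\varphi$ is weak-star-to-weak continuous. It is therefore compact exactly when it sends bounded weak-star null sequences to norm null sequences. By duality and passage to subsequences, this means that $\mathbb E[\varphi h]=0$ for all $h\in\mathcal H$.

The class $\mathcal H$ is closed under multiplication by indicators of measurable rectangles. The condition is thus equivalent to $\varphi h=0$ for all $h\in\mathcal H$, that is, to $\varphi=0$ on $W$. This property determines $W$ and gives $w=P(W)$.

For symmetry, pass to a subsequence with $g_n\to g$. Then $h/2=\lim f_n(g_n-g)/2$, and both factors are weak-star null.

If $k$ is the density of the absolutely continuous part of $P$, dominated convergence gives $\iint f_ng_nk\,dP_\Theta\,dP_Y\to0$. The weight selecting this part is compact, so $w\le s$.

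### A.3 The upper bound

Let $u^n\to u$, and let $g^n_a(Y)$ indicate an optimal action for $u^n$. Along a subsequence realizing $\limsup V(u^n)$, assume $g_a^n\to g_a$ and $u_a^ng_a^n\to k_a$.

The difference $k_a-u_ag_a=\lim(u_a^n-u_a)g_a^n$ belongs to $\mathcal H$, so it vanishes off $W$. Also $k_a\le\min(u_a,g_a)$, whence $k_a-u_ag_a\le g_a(1-g_a)$. Since $g$ is a randomized decision rule,

$$
\lim V(u^n)-V(u)\le\mathbb E\sum_a(k_a-u_ag_a)\le\mathbb E\Big[\mathbf 1_W\Big(1-\sum_ag_a^2\Big)\Big]\le\Big(1-\frac1d\Big)w.
$$

### A.4 The lower bound

Fix $\varepsilon>0$. Choose $h_1,\dots,h_m\in\mathcal H$ and $b>0$ with $P(\max_j|h_j|>2b)\ge w-\varepsilon$. Fix $N$ and a dense sequence $(\phi_l)$ in $L^1(P)$.

For each $q\ge1$ and each $j$, select $N$ terms $(f_{ji},g_{ji})$ from the sequence defining $h_j$. By taking each term sufficiently late, we can arrange that, for $i<k$ and $l\le q$,

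$$
|\mathbb E(f_{ji}g_{ji}-h_j)(f_{jk}g_{jk}-h_j)|\le\frac1N,\qquad |\mathbb Ef_{ji}f_{jk}\phi_l|\le\frac1q.
$$

The actions are the sign arrays $a\in\{\pm1\}^{m\times N}$. Define

$$
Z_j(a)=\frac1N\sum_ia_{ji}f_{ji}(\Theta),\qquad u^q_a=\mathbf 1\{\max_j|Z_j(a)|>b\}.
$$

Given $Y$, choose the signs independently with means $g_{ji}(Y)$. Expanding the square gives $\mathbb E(Z_j(a)-h_j)^2\le5/N$. By Chebyshev's inequality,

$$
V(u^q)\ge w-\varepsilon-\frac{5m}{Nb^2}.
$$

For each fixed action, $u_a^q\le b^{-2}\sum_jZ_j(a)^2$. The off-diagonal terms on the right converge weak-star to zero as $q\to\infty$. Every subsequential limit $u$ therefore satisfies $u_a\le m/(Nb^2)$ for all $a$. By (1),

$$
\Gamma_{2^{mN}}\ge w-\varepsilon-\frac{6m}{Nb^2}.
$$

Letting $N\to\infty$ and then $\varepsilon\downarrow0$ proves Theorem 2. ∎

## B. Operations on persistent laws

Appendix F needs persistence for probability kernels $\omega\mapsto\nu_\omega$. Say that $\nu^n\to\nu$ if $\int\phi\,d\nu^n_\omega\to\int\phi\,d\nu_\omega$ weak-star for every bounded continuous $\phi$. Because the limit is a probability kernel, it suffices to test a countable dense set of functions vanishing at infinity. The convergence is therefore metrizable. On a product space, tensor-product test functions suffice. Kernels supported in a fixed compact set have convergent subsequences, by a diagonal argument and the Riesz representation theorem.

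A kernel *persists* if it lies in the closure of the Dirac kernels $\delta_{(F(\Theta),G(Y))}$. For constant kernels this is Definition 3. Persistence is preserved by three operations.

- **Limits.** This includes almost sure weak limits, by dominated convergence.
- **Continuous maps** applied separately to the source and evidence coordinates.
- **Products.** If Dirac kernels $\delta^n$ and $\tilde\delta^m$ converge to $\nu$ and $\tilde\nu$, then $\delta^n\otimes\tilde\delta^m\to\delta^n\otimes\tilde\nu$ as $m\to\infty$. The latter converges to $\nu\otimes\tilde\nu$ as $n\to\infty$.

*Proof of Proposition 4.* Take products of the persistent law, center, form normalized sums, and change one sign if necessary. The central limit theorem shows that $\gamma_\rho$ persists. So does $\gamma_\rho^{\otimes k}$, say along $(F_n,G_n)$.

Let $u$ be a continuous task and $g$ a continuous randomized rule on $\mathbb R^k$. The gains $u_a(F_n)$ converge weak-star to the constants $\mathbb Eu_a(\xi)$, while

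$$
V(u(F_n))\ge\sum_a\mathbb Eu_a(F_n)g_a(G_n)\to\sum_a\mathbb Eu_a(\xi)g_a(\eta).
$$

Continuous tasks and rules are dense in Gaussian $L^1$ among measurable ones. Formula (1) gives $\Gamma_d\ge\Lambda_d(\rho)$. ∎

An iid sequence of pairs $(F_n,G_n)$ witnesses persistence of its law, since the centered variables $\phi(F_n,G_n)-\mathbb E\phi(F_n,G_n)$ are bounded and orthogonal. In particular, $\gamma_1$ persists whenever source and evidence determine a common nonatomic variable.

## C. Gaussian floors

### C.1 Reduction to one correlation

*Lower bound.* If the spans share a nonzero element, $\gamma_1$ persists. Otherwise assume $\rho_*>0$. Choose orthonormal $\xi_n\in\mathsf H_\Theta$ with $\|C\xi_n\|\to\rho_*$, and put $\eta_n=C\xi_n/\|C\xi_n\|$. Both sequences are weakly null, so $(\xi_n,\eta_n)$ is asymptotically independent of any finite set of coordinates. Functions of finitely many coordinates are dense in $L^1(P)$. Thus $\gamma_{\rho_*}$ persists, and $\Gamma_d\ge\Lambda_d(\rho_*)$.

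A partition into $d$ equiprobable cells gives $\Lambda_d(1)\ge1-1/d$. Together with Theorem 2, this settles the case $\rho_*=1$ and shows that $\Lambda_d(1)=1-1/d$.

*Upper bound.* First suppose that $\|C\|\le r$, with $0<r<1$. In orthonormal coordinates, $Y$ can be simulated from $\eta=r\Theta+\sqrt{1-r^2}\,N$ as

$$
r^{-1}C\eta+(I-r^{-2}CC^*)^{1/2}N',
$$

where $N,N'$ are independent standard Gaussian sequences. Approximating tasks by functions of finitely many coordinates gives

$$
V(u)-\max_a\mathbb Eu_a\le\Lambda_d(r). \tag{8}
$$

Now let $\rho_*<r<1$. The spectral subspace $E_0$ of $C^*C$ for $(r^2,1]$ is finite-dimensional. Split $\mathsf H_\Theta$ along $E_0$, and split $\mathsf H_Y$ along $CE_0$. Since $E_0$ is invariant under $C^*C$, this produces independent pairs $(\Theta_0,Y_0)$ and $(\Theta_1,Y_1)$. The projection for the second pair has norm at most $r$.

Condition on $Y_0$, average the gains over $\Theta_0$, and apply (8) to the second pair. This gives $\Delta_d(Y_0)\le\Lambda_d(r)$. The spans share no nonzero element, so $(\Theta_0,Y_0)$ is nondegenerate and $P_{\Theta,Y_0}\ll P_\Theta\otimes P_{Y_0}$. Lemma 1 yields $\Gamma_d\le\Lambda_d(r)$.

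Hermite expansion gives $|\Lambda_d(r)-\Lambda_d(\rho_*)|\le d\sup_{j\ge1}|r^j-\rho_*^j|$. Letting $r\downarrow\rho_*$ proves the first part of (3).

### C.2 Two actions

Let $\bar\Phi$ be the standard normal tail. Borell's inequality [14] states that, for $(\xi,\eta)\sim\gamma_\rho^{\otimes k}$ and Borel sets $A,B$ of Gaussian measures $\bar\Phi(x),\bar\Phi(y)$,

$$
P(\xi\in A,\eta\in B)\le P(\xi_1>x,\eta_1>y). \tag{9}
$$

The derivative of the right side in $\rho$ is the bivariate normal density at $(x,y)$, which is at most $(2\pi\sqrt{1-\rho^2})^{-1}$. Integrating in $\rho$, and then over level sets, gives

$$
\operatorname{Cov}(f(\xi),g(\eta))\le\frac{\arcsin\rho}{2\pi}\qquad(0\le f,g\le1). \tag{10}
$$

If the cells $B_a$ define an optimal rule, then $\max_a\mathbb Eu_a\ge\sum_aP(\eta\in B_a)\mathbb Eu_a$. The regret in the definition of $\Lambda_d$ is therefore at most

$$
\sum_a\operatorname{Cov}(u_a(\xi),\mathbf 1_{B_a}(\eta)). \tag{11}
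$$

For $d=2$, this is at most $\pi^{-1}\arcsin\rho$ by (10). Predicting the sign of $\xi_1$ attains the bound.

### C.3 Many actions

Put $\rho=\sin\theta$, $c=\cos\theta$, and $\kappa=\tan(\theta/2)$, so that $\rho-\kappa=c\kappa$. Define $t_d$ by $\bar\Phi(t_d)=1/d$. Mills' ratio shows that $\bar\Phi(\kappa t_d)$ and $\bar\Phi(\kappa t_{4d})$ both have the order stated in (4).

*Converse.* Put $t=t_{4d}$, and consider a cell $B$ of measure $p=\bar\Phi(y)\ge1/(2d)$. The event $\{y<\eta_1\le t\}$ has probability at least $p/2$. For a set $A$ of measure $\bar\Phi(x)$, (9) gives

$$
\operatorname{Cov}(\mathbf 1_A,\mathbf 1_B)\le p\Big[1-\tfrac12\bar\Phi\Big(\frac{\rho t-x}{c}\Big)-\bar\Phi(x)\Big]\le p\big[1-\tfrac12\bar\Phi(\kappa t)\big].
$$

The last step holds because at least one of $x$ and $(\rho t-x)/c$ is at most $\kappa t$. The bound extends from $\mathbf 1_A$ to gains in $[0,1]$. Such cells have total measure at least $\frac12$, and every other cell contributes at most its measure to (11). Hence $1-\Lambda_d\ge\frac14\bar\Phi(\kappa t_{4d})$.

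*Construction.* Put $t=t_d$ and $u_a=\mathbf 1\{\xi_a>\kappa t\}$ for $a\le d$. Choose the action maximizing $\eta_a$. With $Z=(t-\max_a\eta_a)_+$,

$$
1-\Lambda_d\le\bar\Phi(\kappa t)+\mathbb E\bar\Phi(\kappa t-\rho Z/c).
$$

The normal hazard rate is increasing and lies between $x$ and $x+1$ for $x\ge0$. Consequently,

$$
\bar\Phi(\kappa t-z)\le\bar\Phi(\kappa t)e^{(\kappa t+1)z}\qquad(z\ge0),
$$

$$
P(Z>z)\le e^{-d\bar\Phi(t-z)}\le\exp(-e^{tz/2})\qquad(0\le z\le t/2).
$$

On $\{Z\le t/2\}$, each exponential moment of $tZ$ is bounded uniformly in $d$, so this event contributes $O(\bar\Phi(\kappa t))$. Its complement has probability at most $\exp(-e^{t^2/4})=o(\bar\Phi(\kappa t))$. This proves (4). ∎

## D. The Hurst law

### D.1 A correlation in fractional Brownian motion

Let $B$ be two-sided fractional Brownian motion, with covariance $\frac12(|t|^{2H}+|t'|^{2H}-|t-t'|^{2H})$. The processes $Z_\pm(x)=e^{-Hx}B(\pm e^x)$ are jointly stationary. Their common autocovariance $c_+$ and their cross-covariance $c_-$ are

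$$
c_\pm(x)=\tfrac12v^{-H}\big[1+v^{2H}-(1\mp v)^{2H}\big],\qquad v=e^{-|x|}.
$$

Both are integrable, and

$$
I_\pm:=\int_{\mathbb R}c_\pm=\int_0^1v^{-H-1}\big[1+v^{2H}-(1\mp v)^{2H}\big]\,dv.
$$

For $\Re z>0$, the beta function satisfies

$$
\mathrm B(z,2H+1)=\frac1z+\int_0^1v^{z-1}[(1-v)^{2H}-1]\,dv,
$$

$$
\tfrac12\mathrm B(z,z)=\frac1z+\int_0^1v^{z-1}[(1+v)^{-2z}-1]\,dv.
$$

Both identities continue analytically to $\Re z>-1$, $z\ne0$. At $z=-H$ they give $I_+=-\mathrm B(-H,2H+1)>0$ and $I_-=-\frac12\mathrm B(-H,-H)$. Euler's reflection formula yields

$$
\frac{I_-}{I_+}=\frac{\sin2\pi H}{2\sin\pi H}=\cos\pi H.
$$

The correlation of $\int_0^LZ_+$ and $\int_0^LZ_-$ tends to this ratio as $L\to\infty$. Riemann sums therefore give finitely many $a_i$ and $t_i>0$ for which

$$
\sum_ia_iB(t_i)\quad\text{and}\quad\sum_ia_iB(-t_i) \tag{12}
$$

have correlation arbitrarily close to $\cos\pi H$.

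### D.2 The lower bound

Set $S(-n)=-\sum_{-n<i\le0}\zeta_i$ and define

$$
F_n=\sigma_n^{-1}\sum_ia_iS(\lfloor nt_i\rfloor),\qquad G_n=\sigma_n^{-1}\sum_ia_iS(-\lfloor nt_i\rfloor). \tag{13}
$$

These are functions of the future and the past, respectively. Since $\mathbb E(S(j)-S(k))^2=\sigma_{|j-k|}^2$, their covariance matrix converges to that of (12). Their squares are uniformly integrable. A subsequence therefore converges in distribution to a centered law $\nu$ with that covariance matrix.

Let $T$ be the shift. Shifting changes $F_n$ and $G_n$ by $O(1/\sigma_n)$ in $L^2$, and $\sigma_n\to\infty$. For bounded Lipschitz $\phi$, every weak-star cluster point of $\phi(F_n,G_n)$ along the subsequence is thus $T$-invariant. By ergodicity it equals the constant $\int\phi\,d\nu$. Hence $\nu$ persists.

By Proposition 4 and closure under limits, $\gamma_{|\cos\pi H|}$ persists. This gives the bounds on $\Gamma_d$, and (5) follows from $\arcsin|\cos\pi H|=\pi|H-\frac12|$.

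The argument uses only linear combinations and limits. The Gaussian law therefore persists along finite linear combinations of the $\zeta_i$, whose signs are the witnesses described in Section 5.1.

Deleting a fixed number of terms from each sum changes (13) by $o(1)$ in $L^2$. The same Gaussian law thus persists between $X_{\ge m}$ and $X_{\le0}$, for every $m$. Its two positivity events have covariance $\frac12|H-\frac12|$, which proves the bound on $\alpha(m)$.

### D.3 Equality

A Gaussian process with density (6) is ergodic, and its normalized sums are standard normal. Substituting $\lambda=x/n$ in the spectral formula for $\sigma_n^2$ and applying dominated convergence gives $\sigma_n^2\sim cn^{2H}$. The lower bounds therefore apply. It remains to show that $\rho_*\le\rho:=|\cos\pi H|$.

Put $\delta=H-\frac12$ and $h(z)=(1-z)^{-\delta}$, a function in the Hardy space $H^2$. The density is $f=|h|^2f_0$. The argument of $\bar h/h$ lies in $[-\pi|\delta|,\pi|\delta|]$, so

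$$
\|\bar h/h-\cos\pi\delta\|_\infty\le|\sin\pi\delta|=\rho.
$$

Identify $X_j$ with $z^j$. First let $f_0=|Q|^2$ for a polynomial $Q$ of degree $m$, and put $Q^*=z^m\bar Q$. For polynomials $p,q$, the inner product of the future element $z^{m+1}p$ and the past element $\bar q$ is

$$
\int z(pQh)(qQ^*h)\,\frac{\bar h}h=\int z(pQh)(qQ^*h)\Big(\frac{\bar h}h-\cos\pi\delta\Big).
$$

The equality holds because $z$ times a product of two $H^2$ functions has integral zero. By Cauchy–Schwarz, $C$ has norm at most $\rho$ on the closed span of $X_{>m}$, which has finite codimension in $\mathsf H_\Theta$.

For general $f_0$, the Fejér and Fejér–Riesz theorems give $Q$ with $\big|f_0-|Q|^2\big|\le\varepsilon f_0$. The restricted norm is then at most $(1+\varepsilon)\rho+\varepsilon$. Thus the essential norm is at most $\rho$.

For constant $f_0$ we have $m=0$, so $\|C\|\le\rho<1$ and the two spans meet only at zero. A general $f_0$ gives an equivalent norm and hence the same closed spans. Therefore $\rho_*\le\rho$, and Theorem 5 gives equality.

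Finally, for constant $f_0$, (8) shows that the empty summary attains the floor. The simulation preceding (8), combined with (10), gives $\alpha(1)\le\frac12|H-\frac12|$. ∎

## E. The finite-horizon threshold

The case $D\ge|H-\frac12|$ follows from Theorem 6. Assume $0<D<|H-\frac12|$, and keep $\delta$ and $\rho$ from Appendix D. We use two facts from Hosking [18]: the autocovariances are $O(k^{2H-2})$, and the partial autocorrelations are $p_k=\delta/(k-\delta)$.

### E.1 Converse

Take $\zeta_i=X_i$. Choose the coefficients in (13) so that, for some $b>0$ and all large $m$, the past predicts the sign of $F_m$ with accuracy at least $\frac12+D+b$.

The difference $\sigma_{k+1}^2-\sigma_k^2$ is the sum of the autocovariances at lags $-k,\dots,k$, so it is $O(k^{2H-1})$. For $H<\frac12$, this uses the vanishing of the spectral density at zero. The identity $2\mathbb ES(j)S(k)=\sigma_j^2+\sigma_k^2-\sigma_{k-j}^2$ then gives

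$$
|\operatorname{Corr}(S(j),S(k))|=O\big((j/k)^{\min(H,1-H)}\big)\qquad(j\le k).
$$

Fix a large integer $L$. There are $K\asymp\log n$ variables $F_L,F_{L^2},\dots,F_{L^K}$ that depend only on $X_1,\dots,X_n$. By the last estimate, $L$ can be chosen so that every eigenvalue of their correlation matrix $\Sigma$ is at least $e^{-2b^2}$, for all $K$.

Measure information in nats. For an $M$-bit summary $A$, subadditivity of conditional entropy gives

$$
\sum_jI(F_{L^j};A)\le M\ln2-\tfrac12\ln\det\Sigma\le M\ln2+Kb^2.
$$

If $\Delta_2(A)\le D$, then $A$ predicts each sign with accuracy at least $\frac12+b$. By Pinsker's inequality, every term on the left is at least $2b^2$. Hence $M\ln2\ge Kb^2$.

### E.2 Construction

In canonical coordinates, the source is $\xi_j=\rho_j\eta_j+\sqrt{1-\rho_j^2}\,N_j$ for $j\le n$. Here $\rho_j\le\rho$, the $\eta_j$ are independent standard normal functions of the past, and $N$ is standard normal and independent of the past. Let $v_k$ be the one-step prediction variance from $k$ observations. Factoring the conditional and unconditional covariance determinants gives

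$$
\sum_j\rho_j^2\le-\sum_j\ln(1-\rho_j^2)=\sum_{k=0}^{n-1}\ln\frac{v_k}{v_\infty}=-\sum_{i\ge1}\min(i,n)\ln(1-p_i^2)=O(\log n).
$$

Put $a_j=\rho_j/\sqrt{1-\rho_j^2}$ and $\varepsilon=D/\sqrt3$. Only $O(\log n)$ indices have $a_j>\varepsilon$.

Partition the line into finitely many intervals, on each of which a standard normal variable has conditional variance at most $\varepsilon^2(1-\rho^2)$. This is possible because its conditional variance on $(t,\infty)$ tends to zero. Let $A$ record the interval containing $\eta_j$ for each index with $a_j>\varepsilon$. This takes $O(\log n)$ bits. Given $A$, the variables $a_j\eta_j$ are independent and log-concave, with variances at most $\varepsilon^2$.

For a two-action task, put $f=u_1-u_2$. As a function of $(a_j\eta_j)_j$, the expectation $\mathbb E[f\mid Y]$ is the standard Gaussian convolution of a function bounded by one. It is therefore 1-Lipschitz. A log-concave law on the line has Poincaré constant at most twelve times its variance [19], and this bound tensorizes. Thus $\operatorname{Var}(\mathbb E[f\mid Y]\mid A)\le12\varepsilon^2$, and

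$$
V(u)-V_A(u)=\tfrac12\big(\mathbb E|\mathbb E[f\mid Y]|-\mathbb E|\mathbb E[f\mid A]|\big)\le\sqrt3\,\varepsilon=D.\qquad∎
$$

## F. Stationary dichotomies

### F.1 Countable alphabets

Let $W_t$ be the event of Theorem 2 for the pair $(X_{>t},X_{\le t})$. Take $h=\lim f_ng_n$ as in Appendix A.2, for the cut $t=0$. Fix a letter $x$, and put $p=P(X_1=x\mid X_{\ge2})$. Define

$$
\tilde f_n=\mathbb E[f_n\mathbf 1\{X_1=x\}\mid X_{\ge2}],\qquad \tilde g_n=g_n\mathbf 1\{X_1=x\}.
$$

These are admissible for the cut $t=1$, and $\tilde f_n\to0$. Their product is $p\,\mathbf 1\{X_1=x\}f_ng_n$, which converges to $p\,\mathbf 1\{X_1=x\}h$. Since $p>0$ almost surely on $\{X_1=x\}$, a union over letters gives $W_0\subseteq W_1$.

By stationarity, $W_1=T^{-1}W_0$ has the same probability as $W_0$. Hence $W_0$ is invariant, and ergodicity gives $w\in\{0,1\}$. Theorem 2 yields the dichotomy.

Suppose that $s=1$, and let $N$ be a product-null set carrying $P$. Consider the pairs $(x_{\le0},x_{\ge n})$ that can be completed to a point of $N$ by a block $x_1,\dots,x_{n-1}$ of positive conditional probability given $x_{\ge n}$. These pairs have joint probability one. There are countably many blocks, so they have product probability zero. Thus $\beta(n)=1$ for every $n$. Consequently, $\beta(n)<1$ implies $w\le s<1$, and so $w=0$.

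### F.2 Failure of strong mixing

Assume $\alpha_\infty>0$. Suppose first that the shift has a nonconstant eigenfunction. Its eigenvalue is not a root of unity, so its law is uniform on a circle. Approximating it by a function of a finite window and shifting that window shows that it is measurable with respect to both past and future. Then $\gamma_1$ persists, which suffices.

Otherwise the shift is weakly mixing. Choose centered indicators $f_n$ and $g_n$, measurable with respect to $X_{>2n}$ and $X_{\le-2n}$, with $\mathbb Ef_ng_n\to\alpha_\infty$. For $Z\in L^2$, bounding the norm of a Gram matrix by its Hilbert–Schmidt norm gives

$$
\frac1n\sum_{0\le k<n}|\mathbb E[Z\,f_n\circ T^k]|^2\le\Big(\frac1{n^2}\sum_{0\le k,l<n}\operatorname{Cov}(Z\circ T^k,Z\circ T^l)^2\Big)^{1/2}.
$$

The right side tends to zero by weak mixing, and the same bound holds for $g_n$. Sum these bounds with weights $2^{-i}$ over a dense sequence $Z_i$ in the unit ball. This yields $0\le k_n<n$ such that $f_n\circ T^{k_n}$ and $g_n\circ T^{k_n}$ are both weak-star null. They are measurable with respect to $X_{>n}$ and $X_{\le-n}$.

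Along a subsequence, their Dirac kernels converge to a kernel $\nu_\omega$ on $[-1,1]^2$. It is centered almost surely. The expectation $\Sigma$ of its covariance matrix has off-diagonal entry $\alpha_\infty$ and diagonal entries at most $\frac14$.

Because the gap grows, $\nu_{T^k\omega}$ persists for every fixed $k$. By Appendix B, so does the law of $N^{-1/2}$ times the sum of independent draws from $\nu_{T\omega},\dots,\nu_{T^N\omega}$. The ergodic theorem and the Lindeberg theorem show that this law converges almost surely to the centered Gaussian law with covariance $\Sigma$. Its correlation is at least $4\alpha_\infty$. Proposition 4 and (4) complete the proof. ∎

## G. A strongly mixing process with maximal floors

Arithmetic on bits takes place in $\mathbb F_2$.

### G.1 A family of bilinear checks

**Lemma 10.** *Let $m\ge1$ and $n=20m$. There is an $n\times n$ binary matrix $\Psi$, extended by zero to $\mathbb Z^2$, with the following property. For every nonempty $J\subseteq\mathbb Z/n\mathbb Z$ and every nonzero $v\in\mathbb F_2^m$, the sum*

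$$
y_j=\sum_{i=1}^mv_i\sum_{x:\ x\bmod n\in J}\Psi(i-x,j-x)
$$

*is nonzero for some $|j|\ge2m$.*

*Proof.* Choose $\Psi$ uniformly, fix $J$ and $v$, and let $i_0$ be the least index with $v_{i_0}=1$. Index diagonals by column minus row. Then $y_j$ uses only diagonals of index at most $j-i_0$.

There are $|J|$ intervals $(x,x+n]$ that contain $i_0$ and have $x\bmod n\in J$. Their union contains at least $n+|J|-1$ integers. For each $j$ in this union, $y_j$ includes a nonempty sum of distinct entries of diagonal $j-i_0$. These $y_j$ are therefore independent fair bits. At least $n+|J|-4m$ of them have $|j|\ge2m$.

A union bound shows that the property fails with probability at most

$$
2^m\sum_J2^{4m-n-|J|}\le\big(32(3/4)^{20}\big)^m<1.\qquad∎
$$

### G.2 The process

Let $M_t,R_t,Z_t,Z'_t$, for $t\in\mathbb Z$, be independent fair bits, called the base variables. We choose integers $m_l$ recursively, starting from $m_1=1$, and put $n_l=20m_l$. An *$l$-run* is an occurrence of the word $1\,0^{n_l}1$ in $M$. Its zeros form its *interior*. Interiors of distinct runs are disjoint.

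For $l\ge2$, let $E_l$ be the event that $M$ has a one in $(-m_l,0]$ and that $(m_l,2m_l]$ contains a $j$-run for every $j<l$. Take $m_l\ge n_{l-1}$ so large that $P(E_l)\ge1-1/l$.

With $\Psi_l$ from Lemma 10, put

$$
Q_l(x)=\sum_{i,j}\Psi_l(i,j)Z_{x+i}Z'_{x+j}.
$$

If $t$ lies in the interior of an $l$-run, let $t^-$ be the interior point of the preceding $l$-run that is congruent to $t$ modulo $n_l$. Set

$$
K_t=R_{t^-}+Q_l(t^-)+Q_l(t^-+n_l)+\dots+Q_l(t-n_l). \tag{14}
$$

At all other times set $K_t=0$. The process $X_t=(M_t,R_t,Z_t,Z'_t,K_t)$ is stationary and takes values in $\{0,1\}^5$.

For a residue $c$ modulo $n_l$, let $a\equiv c$ lie in the interior of the last $l$-run contained in $(-\infty,0]$. Define

$$
g_{l,c}=R_a+\sum_{x\equiv c,\ a\le x\le-n_l}Q_l(x).
$$

These are functions of the past. They use distinct bits $R_a$, so they are independent fair bits.

### G.3 The floors

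Let $t\equiv0\pmod{n_l}$ lie in the interior of the first $l$-run contained in $[1,\infty)$. Unless an $l$-run contains both times $0$ and $1$, (14) gives

$$
g_{l,0}=K_t+Q_l(0)+Q_l(n_l)+\dots+Q_l(t-n_l).
$$

The right side is a function of the future. The exception has probability at most $(n_l+1)2^{-n_l}$, which tends to zero. Hence the law of a repeated fair bit persists. Proposition 4 and Theorem 2 give $\Gamma_d=1-1/d$.

### G.4 Strong mixing

Fix $k\ge2$ and put $m=m_k$. For $l\ge k$, define

$$
q_{l,c}=\sum_{x\equiv c,\ -n_l<x<m}Q_l(x).
$$

Write $g$ and $q$ for the arrays over all $l\ge k$ and all residues. Let $\omega_+$ be the base variables after time $m$. Let $\omega_-$ be the base variables up to time zero, omitting the bits $R_a$ used in $g$. The array $g$ is independent of $\omega_-$ together with all base variables at positive times.

On $E_k$, the observations $X_{\le-m}$ agree with a function of $(\omega_-,g)$, because every run whose interior meets those times ends by time zero.

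On $E_k$, the observations $X_{>2m}$ also agree with a function of $(\omega_+,g+q)$. To check this, note that $\omega_+$ identifies every run whose interior meets $(2m,\infty)$. For $l<k$, the preceding $l$-run also lies after time $m$, so (14) uses only $\omega_+$. For $l\ge k$, the inequality $n_l>3m$ forces each $l$-run to lie in $(-\infty,0]$ or in $(m,\infty)$. Only the first $l$-run after $m$ uses earlier variables. There, (14) equals $g_{l,c}+q_{l,c}$ plus a function of $\omega_+$.

Now let $F(\omega_+,g+q)$ and $G(\omega_-,g)$ be bounded by one. Expand both in Walsh characters of their second arguments. Averaging over $g$ gives

$$
\operatorname{Cov}(F,G)=\sum_{J\ne\varnothing}\mathbb E\big[\hat F_J(\omega_+)\hat G_J(\omega_-)(-1)^{q_J}\big],\qquad q_J=\sum_{(l,c)\in J}q_{l,c},
$$

where $J$ ranges over finite sets of pairs $(l,c)$.

The coefficients of $Z_1,\dots,Z_m$ in $q_J$ are linear forms in $Z'$. We claim that they are linearly independent. Let $l$ be the largest level in $J$. Lower levels contribute only variables $Z'_j$ with $|j|<m+n_{l-1}\le2m_l$. Every block $(x,x+n_l]$ meeting $[1,m]$ has $-n_l<x<m$. So Lemma 10, with $v$ padded by zeros, shows that the level-$l$ part of any nontrivial combination contains some $Z'_j$ with $|j|\ge2m_l$. This proves the claim.

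The average of $(-1)^{q_J}$ over $Z_1,\dots,Z_m$ vanishes unless all these forms vanish, so its $L^2$ norm is $2^{-m/2}$. Independence of $\omega_-$ and $\omega_+$, Cauchy–Schwarz, and Parseval's identity give

$$
|\operatorname{Cov}(F,G)|\le2^{-m/2}\sum_J\|\hat F_J\|_2\|\hat G_J\|_2\le2^{-m/2}.
$$

Changing two indicators on the complement of $E_k$ changes their covariance by at most $3/k$. Therefore

$$
\alpha(3m_k+1)\le2^{-m_k/2}+3/k\longrightarrow0.
$$

Since $\alpha$ is nonincreasing, the process is strongly mixing. ∎
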